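# Partition-of-Unity Tapers for Sparse and Asymptotically Optimal Kriging

Claude

*Autonomous unpublished manuscript*

Covariance tapering replaces the kriging equations by a sparse linear system. The classical optimality theorem keeps the taper fixed, so a fixed fraction of the matrix remains nonzero. We construct nonstationary tapers whose range need only be a large multiple of the local spacing of the sites. Consider a mean zero field observed without error in a bounded Lipschitz domain in $\mathbb R^d$. Its covariance is Matérn or belongs to a smoothly nonstationary class of fixed smoothness. Suppose the range varies slowly and every point lies within a small fraction $\eta$ of the range from a site. Then the mean squared error of the tapered predictor and its reported variance are both within a factor $1+O(\eta)$ of the optimum, uniformly in the sample size and the prediction point. This takes $O(\eta^{-d})$ nonzero entries per row for quasi-uniform sites, and $O(\eta^{-d}\log(1/\eta))$ on average for independent sites with a density bounded above and below. Conversely, for Matérn fields and quasi-uniform sites, no kernel whose range is a bounded multiple of the spacing is uniformly asymptotically optimal, unless $d=1$ and the smoothness is a half-integer.

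**Keywords:** asymptotic optimality, infill asymptotics, kriging, nonstationary covariance, partition of unity, sparse matrix.

## 1 Introduction

Kriging from $n$ observations involves a dense $n\times n$ covariance matrix. Furrer, Genton and Nychka (2006) proposed to multiply the covariance by a compactly supported correlation function. Their Taper Theorem states that, for a Matérn field and a fixed, sufficiently smooth stationary taper, the resulting predictor at a given point is asymptotically optimal as the sites become dense.

A fixed taper leaves of order $n$ entries in each row. In practice one fixes the number of neighbors instead, and their numerical work suggests about twenty. The theorem does not cover that regime. It also gives no rate, and its authors leave the nonstationary case open. This article addresses all three points by changing the form of the taper.

### 1.1 Spatial Prediction

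Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain. A mean zero field $Z$ with covariance $K$ is observed without error at a set $X$ of distinct sites $x_1,\dots,x_n\in\overline{\mathcal D}$. A working kernel $\tilde K$ gives the predictor $\tilde c^{\mathsf T}\tilde{\mathbf C}^{-1}\mathbf Z$ of $Z(x^*)$, where $\tilde{\mathbf C}_{ij}=\tilde K(x_i,x_j)$ and $\tilde c_i=\tilde K(x_i,x^*)$. We write $\mathrm{MSE}(x^*,\tilde K)$ for its true mean squared error and
$$\varrho(x^*,\tilde K)=\tilde K(x^*,x^*)-\tilde c^{\mathsf T}\tilde{\mathbf C}^{-1}\tilde c$$
for the variance that it reports. The smallest error of a linear predictor is $\mathrm{MSE}(x^*,K)$.

The fill distance is $h=\max_{x\in\overline{\mathcal D}}\operatorname{dist}(x,X)$. Designs are *quasi-uniform* if distinct sites are at least $c_1h$ apart, for a fixed $c_1>0$.

### 1.2 Tapering and Sparsity

The Taper Theorem rests on the spectral criterion of Stein (1993). Stein (2013) extended it beyond the Matérn family, and Bevilacqua et al. (2019) treated generalized Wendland working models. Kirchner and Bolin (2022) characterized uniform asymptotic optimality for general, possibly nonstationary, pairs of models. These optimality results concern a working covariance that does not change with $n$.

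Shrinking ranges were studied by Wang and Loh (2011) for parameter estimation. For prediction, the closest result we know is that of Xiang, Dai, Genton and Wang (2026). For noisy data at quasi-uniform sites, a Wendland kernel with shrinking support preserves the *order* of the integrated error, with a number of entries per row that grows as a power of $n$. We treat exact observations, so the two results are not nested. Here the error *ratio* is near one at every point, and the row count does not grow.

Spatially varying tapers were proposed and examined numerically by Anderes et al. (2013) and Bolin and Wallin (2016). Our tapered field is a weighted sum of independent fields, as in the models of Fuentes (2001). The weights form a partition of unity with flat tops, a device from meshfree methods (Melenk and Babuška, 1996; Griebel and Schweitzer, 2007).

### 1.3 Outline

We consider two questions.

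**Question A.** How much accuracy is lost when the range is tied to the spacing of the sites?

**Question B.** How sparse can the system be for a given loss?

Section 2 answers Question A with an explicit rate. Section 3 constructs the tapers and answers Question B with upper bounds and a converse. Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Properties of Partition Tapers

### 2.1 Covariance Functions

Fix $\nu>0$ and put $s=\nu+d/2$. Let $M_\nu$ be the Matérn covariance with spectral density $(1+|\omega|^2)^{-s}$.

**Covariance Condition.** *$K$ is a real covariance on $\mathbb R^d$ of the form $K(x,y)=\int e^{i\omega\cdot(x-y)}k(x,\omega)\,d\omega$, where*
$$|\partial_x^a\partial_\omega^bk(x,\omega)|\le C_{ab}(1+|\omega|)^{-2s-|b|}$$
*for all multi-indices $a,b$. Moreover, $K-cM_\nu$ is nonnegative definite for some $c>0$.*

Every Matérn covariance of smoothness $\nu$ qualifies. So do finite sums
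$$\sum_l\sigma_l(x)\sigma_l(y)\,C_l\big(F_l(x)-F_l(y)\big)$$
under the following assumptions. Each $C_l$ is Matérn with smoothness at least $\nu$, each $\sigma_l$ is bounded together with all its derivatives, and each $F_l$ is a smooth diffeomorphism that is affine outside a compact set. In addition, $C_1$ has smoothness $\nu$ and $\inf\sigma_1>0$. This follows from the invariance of the symbol classes and Sobolev spaces under these operations. Varying variances, mixtures and spatial deformations are thus included.

### 2.2 Partition Tapers

A *range function* is a map $\theta:\overline{\mathcal D}\to(0,1]$ with Lipschitz constant $\beta\le1/4$. Constant functions are allowed.

**Partition Condition.** *There are finitely many real functions $\phi_j\in C_c^\infty(\mathbb R^d)$ and points $z_j\in\mathcal D$ such that, with $\theta_j=\theta(z_j)$ and constants $c_0\in(0,1/2)$ and $A_a$:*

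1. *$\phi_j$ is supported in $B(z_j,\theta_j/2)$, and $|\partial^a\phi_j|\le A_a\theta_j^{-|a|}$ for all $a$;*
2. *$\sum_j\phi_j=\sum_j\phi_j^2=1$ on a neighborhood of $\overline{\mathcal D}$;*
3. *the core $B(z_j,c_0\theta_j)$ lies in $\mathcal D$, and on it $\phi_j=1$ and $\phi_i=0$ for $i\ne j$.*

The functions may take negative values. The associated *partition taper* is
$$T(x,y)=\sum_j\phi_j(x)\phi_j(y).$$
It is a correlation function on $\overline{\mathcal D}$. It vanishes for $|x-y|\ge2\theta(x)$, and for $|x-y|\ge\theta$ when $\theta$ is constant. The product $KT$ is the covariance of $\sum_j\phi_jZ_j$, where the $Z_j$ are independent copies of $Z$. Section 3.1 shows that a partition taper exists for every range function.

### 2.3 The Partition Taper Theorem

The design enters only through
$$\eta=\max_{x\in\overline{\mathcal D}}\frac{\operatorname{dist}(x,X)}{\theta(x)}.$$

**Theorem 2.1. (Partition Taper Theorem)** *Assume the Covariance and Partition Conditions. There are positive constants $\beta_0,\eta_0,C$, depending only on $K$, $\mathcal D$, $c_0$ and $(A_a)$, with the following property. If $\beta\le\beta_0$ and $\eta\le\eta_0$, then for every $x^*\in\overline{\mathcal D}\setminus X$,*
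$$1\le\frac{\mathrm{MSE}(x^*,KT)}{\mathrm{MSE}(x^*,K)}\le1+C\eta,\tag{1}$$
$$\left|\frac{\varrho(x^*,KT)}{\mathrm{MSE}(x^*,K)}-1\right|\le C\eta.\tag{2}$$
*If $B(x^*,2\theta(x^*))\subset\mathcal D$, then $C\eta$ can be replaced by $C\eta^{\min(2,\,2\nu+d)}$ in both bounds.*

The sites need not be separated, and $x^*$ may be on the boundary or arbitrarily close to a site. The proof also covers any predictand $\ell(Z)$, not a combination of the observations, with $\ell\in H^{-s}(\mathbb R^d)$ supported in $\overline{\mathcal D}\cap\overline B(x^*,\theta(x^*))$. Local averages and mean square derivatives are examples.

With a constant range $\theta_n\le1$, both ratios tend to one uniformly whenever $\theta_n/h_n\to\infty$, however slowly. Holding $\theta$ fixed gives the conclusions of the original Taper Theorem for these tapers, now with a rate and with limiting variance ratio one.

The idea of the proof is as follows. Over one range, each $Z_j$ is a random polynomial plus a small fluctuation. A predictor can therefore remove the large part of $\sum_j\phi_jZ_j$ by satisfying a fixed number of moment equations for each $j$. The cores let us solve these equations exactly, one $j$ at a time, with a small change to the weights. The identity $\sum\phi_j^2=1$ preserves the local behavior of the field. The identity $\sum\phi_j=1$ carries the accuracy of the predictor back to the true model.

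## 3 Construction and Sparsity

### 3.1 Constructing Partition Tapers

**Proposition 3.1.** *For every range function on $\overline{\mathcal D}$ there is a family satisfying the Partition Condition, with $c_0$ and $(A_a)$ depending only on $\mathcal D$.*

The construction starts from an ordinary partition of unity $(p_i)$ with flat tops and splits each member into three:
$$\phi_{il}=\frac{p_i}{3}\Big\{1+2\lambda\cos\Big(\vartheta_i-\frac{2\pi l}{3}\Big)\Big\},\quad l=0,1,2,\qquad\lambda=\Big\{\frac12\Big(\frac{3}{\sum_ip_i^2}-1\Big)\Big\}^{1/2}.\tag{3}$$
The smooth phase $\vartheta_i$ takes the values $0$, $2\pi/3$ and $4\pi/3$ on three balls inside the flat top of $p_i$. The taper has the closed form
$$T(x,y)=\frac13\sum_ip_i(x)p_i(y)\big\{1+2\lambda(x)\lambda(y)\cos(\vartheta_i(x)-\vartheta_i(y))\big\}.$$
It depends only on $\mathcal D$ and $\theta$, and the same formula serves for every $\nu$.

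### 3.2 Number of Nonzero Entries

**Corollary 3.2.** *Assume the Covariance Condition, use the tapers of Proposition 3.1, and fix $0<\bar\eta\le\min(\eta_0,1/2)$.*

*(a) Let the design be quasi-uniform with $h\le\bar\eta$, and take $\theta=h/\bar\eta$. Then (1) and (2) hold with $\bar\eta$ in place of $\eta$, and each row of the tapered matrix has at most $C\bar\eta^{-d}$ nonzero entries.*

*(b) Let the sites be independent, with a common density bounded above and away from zero on $\mathcal D$. Take*
$$\theta(x)=\min\Big\{1,\ \max_{y\in\overline{\mathcal D}}\big[\operatorname{dist}(y,X)/\bar\eta-\beta_0|x-y|\big]\Big\}.$$
*Then (1) and (2) hold with $\bar\eta$ in place of $\eta$ on the event $h\le\bar\eta$, whose probability tends to one. The expected number of nonzero entries in a row is at most $C\bar\eta^{-d}\log(1/\bar\eta)$.*

*The constants may also depend on $c_1$ or on the density bounds, but not on $n$ or $\bar\eta$.*

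Any prescribed relative accuracy is therefore attained with $O(n)$ nonzero entries. For quasi-uniform sites in the plane, $k$ entries per row give an excess error $O(k^{-1/2})$ everywhere and $O(k^{-1})$ away from the boundary.

### 3.3 A Lower Bound on the Range

**Theorem 3.3.** *Let $K$ be Matérn with smoothness $\nu$, and suppose that $d\ge2$ or that $\nu-\frac12$ is not an integer. Let $X_n$ be quasi-uniform with $h_n\to0$. Let $\tilde K_n$ be any kernels with invertible matrices on $X_n$ that vanish for $|x-y|\ge\theta_n$. If $\liminf\theta_n/h_n<\infty$, then*
$$\limsup_{n\to\infty}\ \sup_{x\in\mathcal D\setminus X_n}\frac{\mathrm{MSE}(x,\tilde K_n)}{\mathrm{MSE}(x,K)}>1.$$

The kernels may be nonstationary and may depend on the design. Under these assumptions, uniform asymptotic optimality is thus attainable with range $\theta_n$ **if and only if** $\theta_n/h_n\to\infty$.

Some exception is needed in one dimension. For $\nu=1/2$ the exact kriging weights $l_i(x)$ involve at most two neighbors, and the kernel $\sum_il_i(x)l_i(y)$ reproduces them with range $O(h)$.

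## 4 Discussion

With a partition taper, the relative loss is controlled by the ratio of spacing to range, with no further dependence on the sample size. This holds for the nonstationary covariances of Section 2.1 and for ranges that follow the local density of the sites.

The results concern a new class of tapers and give no new guarantee for spherical or Wendland tapers. The constants are not explicit, we report no numerical comparison, and we do not claim that the exponents in Theorem 2.1 are sharp. Corollary 3.2 counts the entries of the matrix, not those of its Cholesky factor. Measurement error and spatially varying smoothness are not treated.

## Appendix A: Proof of the Partition Taper Theorem

Three borrowed techniques are used. The double commutator identity is the IMS localization formula (Cycon et al., 1987). The translation argument in Lemma A.3 follows Savaré (1998), which Borthagaray and Nochetto (2023) adapted to fractional operators. The cutoff iteration in Step 3 is of the kind used by Hangelbroek et al. (2010) and Målqvist and Peterseim (2014).

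### Notation and quoted results

Let $\|\cdot\|_r$ be the norm of $H^r(\mathbb R^d)$, and abbreviate $\|\cdot\|_*=\|\cdot\|_{-s-1}$. Since $s>d/2$, point masses belong to $H^{-s}$. For real $\mu,\xi\in H^{-s}$ put
$$\langle\mu,\xi\rangle_K=\operatorname{Cov}(\mu(Z),\xi(Z)),\qquad\langle\mu,\xi\rangle_T=\sum_j\langle\phi_j\mu,\phi_j\xi\rangle_K.$$
Both are positive definite on distributions supported in $\overline{\mathcal D}$.

Let $\mathcal M$ be the span of the point masses at the sites, and let $\ell$ be the predictand, for instance $\delta_{x^*}$. Let $e$ and $\tilde e$ be the elements of $\ell+\mathcal M$ of least $K$-norm and least $T$-norm. The optimal error is $\|e\|_K^2$, the reported variance is $\|\tilde e\|_T^2$, and the true error of the tapered predictor is
$$\|\tilde e\|_K^2=\|e\|_K^2+\|\tilde e-e\|_K^2.\tag{4}$$

We use two published results.

**(Q1)** (Hörmander, 1985, Section 18.1.) Let $\Psi^m$ denote the pseudodifferential operators with symbols in $S^m_{1,0}$, uniformly in $x\in\mathbb R^d$. They map $H^r$ to $H^{r-m}$, and orders add under composition. A commutator with multiplication by $\psi\in C_b^\infty$ lowers the order by one. Each resulting bound depends on finitely many seminorms.

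**(Q2)** (Arcangéli et al., 2007, Theorem 4.1.) Let $U$ be a bounded Lipschitz domain and $s>d/2$. If $v\in H^s(U)$ vanishes on a finite subset of $\overline U$ with sufficiently small fill distance $h'$, then $\|v\|_{L^2(U)}\le Ch'^s|v|_{H^s(U)}$. Here $|\cdot|_{H^s(U)}$ is the Sobolev–Slobodeckij seminorm, so the constant is invariant under dilation.

*Working at scale $t\in(0,1]$* means dividing all lengths by $t$ and replacing $K$ by $t^{-2\nu}K(tx,ty)$. This changes neither $\eta$, nor $\beta$, nor any ratio of variances. The new symbol is $t^{-2s}k(tx,\omega/t)$, and its derivatives are bounded by $C_{ab}(t+|\omega|)^{-2s-|b|}$. By (Q1) and the Covariance Condition, applied before rescaling,
$$\|\mu\|_K^2\asymp\int|\hat\mu(\omega)|^2(t^2+|\omega|^2)^{-s}\,d\omega.\tag{5}$$
Sobolev norms are always taken in the rescaled variables. Constants below do not depend on $t$, $X$, $\theta$ or $\beta\le1/4$.

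### Three lemmas

Let $P$ be a Fourier multiplier whose symbol is smooth, even and between 0 and 1, and equals 1 for $|\omega|\le1$ and 0 for $|\omega|\ge2$. Put $Q=I-P$. With $\mathcal K$ the rescaled covariance operator, define
$$G=Q\mathcal KQ+(1-\Delta)^{-s-1},\qquad\langle\mu,\xi\rangle_G=\xi(G\mu).$$

**Lemma A.1.** *At every scale, and for real $\psi$ in a bounded subset of $C_b^\infty$,*
$$\|Q\mu\|_K\le\|\mu\|_G\asymp\|\mu\|_{-s}\le C\|\mu\|_K,\qquad\|P\mu\|_K\le C\|\mu\|_K,\tag{6}$$
$$\langle\mu,\xi\rangle_K=\langle\mu,\xi\rangle_G+\langle P\mu,P\xi\rangle_K+O(\|\mu\|_*\|\xi\|_*),\tag{7}$$
$$\langle\psi\mu,\xi\rangle_G=\langle\mu,\psi\xi\rangle_G+O(\|\mu\|_*\|\xi\|_{-s}),\tag{8}$$
$$\|\psi\mu\|_G^2=\langle\mu,\psi^2\mu\rangle_G+O(\|\mu\|_*^2).\tag{9}$$

*Proof.* We have $\|\mu\|_G^2=\|Q\mu\|_K^2+\|\mu\|_*^2$, so (6) follows from (5). The symbol of $\mathcal KQ$ vanishes for $|\omega|\le1$. Hence $\mathcal KQ$ and $G$ are bounded in $\Psi^{-2s}$ uniformly in $t$. Since $P\xi$ is band-limited,
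$$|\langle Q\mu,P\xi\rangle_K|\le C\|\mathcal KQ\mu\|_{s-1}\|P\xi\|_{1-s}\le C\|\mu\|_*\|\xi\|_*.$$
Expanding with $I=P+Q$ gives (7). The commutator $[G,\psi]$ maps $H^{-s-1}$ to $H^s$, which gives (8). The double commutator $\psi^2G-2\psi G\psi+G\psi^2$ maps $H^{-s-1}$ to $H^{s+1}$, which gives (9). □

Let $\Pi_q$ denote the polynomials of degree at most $q$, and take $q=\lceil s\rceil$. Fix a set of $\dim\Pi_q$ points in $B(0,c_0/2)$ that is unisolvent for $\Pi_q$. Map it by $x\mapsto z_j+\theta_jx$ and move each point to a nearest site, a displacement of at most $2\eta\theta_j$. If $\eta_0$ is small, the resulting sites $y_{ji}$ lie in the $j$th core and are unisolvent. Their Lagrange polynomials $L_{ji}$ then have uniformly bounded coefficients in the variable $(x-z_j)/\theta_j$.

For $\mu\in H^{-s}$ supported in $B(z_j,\theta_j/2)$ define
$$R_j\mu=\sum_i\mu(L_{ji})\,\delta_{y_{ji}}\in\mathcal M.$$
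Then $\mu-R_j\mu$ annihilates $\Pi_q$. By the core property,
$$\phi_jR_j\mu=R_j\mu,\qquad\phi_iR_j\mu=0\quad(i\ne j).\tag{10}$$

**Lemma A.2.** *At any scale at which $1/3\le\theta_j\le2$, such a $\mu$ satisfies*
$$\|R_j\mu\|_{-s}+\|P(\mu-R_j\mu)\|_K\le C\|\mu\|_*,\qquad\|\mu-R_j\mu\|_K\le C\|\mu\|_{-s}.$$

*Proof.* Translate so that $z_j=0$, and fix $\chi\in C_c^\infty$ equal to one near $\overline B(0,1)$. Then $|\mu(L_{ji})|=|\mu(\chi L_{ji})|\le C\|\mu\|_*$, which bounds $R_j\mu$.

Put $\mu^\circ=\mu-R_j\mu$, so that $\|\mu^\circ\|_*\le C\|\mu\|_*$. In computing $\widehat{\mu^\circ}(\omega)$ we may subtract from $e^{-i\omega\cdot x}$ its Taylor polynomial of degree $q$. For $|\omega|\le2$, the remainder times $\chi$ has $H^{s+1}$ norm at most $C|\omega|^{q+1}$. By (5),
$$\|P\mu^\circ\|_K^2\le C\|\mu\|_*^2\int_{|\omega|\le2}|\omega|^{2q+2-2s}\,d\omega\le C\|\mu\|_*^2.$$
Finally, (6) gives $\|Q\mu^\circ\|_K\le C\|\mu^\circ\|_{-s}\le C\|\mu\|_{-s}$. □

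The next lemma says that a kriging error has little energy at low frequencies, even at the boundary.

**Lemma A.3.** *At any scale, let $\Omega$ be either the rescaled domain or $\mathbb R^d$. Put $\kappa=1/2$ in the first case and $\kappa=\min(1,s)$ in the second. Let $Y\subset\overline\Omega$ be locally finite, with every point of $\Omega$ within $2\eta$ of $Y$, where $\eta\le\eta_0$. If $\mu\in H^{-s}$ is supported in $\overline\Omega$ and is $G$-orthogonal to $\delta_y$ for all $y\in Y$, then*
$$\|\mu\|_*\le C\eta^\kappa\|\mu\|_{-s}.$$

*Proof.* The function $v=G\mu$ vanishes on $Y$, and $\|v\|_s\le C\|\mu\|_{-s}$. Apply (Q2) to $\mathcal D$ in the first case, and to each cube of a unit tiling in the second. This gives
$$\|v\|_{L^2(\Omega)}\le C\eta^s\|v\|_s.\tag{11}$$

Let $\mathcal V$ be the closed subspace of $H^{-s}$ consisting of distributions supported in $\overline\Omega$. Fix $g$ with $\|g\|_{s+1}=1$. Let $\rho\in\mathcal V$ satisfy $\langle\rho,\xi\rangle_G=\xi(g)$ for all $\xi\in\mathcal V$. Then $\|\rho\|_{-s}\le C$ and $\mu(g)=\rho(v)$. It suffices to show that $|\rho(v)|\le C\eta^\kappa\|v\|_s$.

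Let $\tau_y$ denote translation by $y$. The symbol of $\tau_{-y}G\tau_y$ is a translate in $x$ of that of $G$, so
$$\|\tau_{-y}G\tau_y-G\|_{H^{-s}\to H^s}\le C|y|.\tag{12}$$

*The whole space.* Here $G\rho=g$, and therefore
$$G(\tau_y\rho-\rho)=\tau_yg-g+(G\tau_y-\tau_yG)\rho.$$
By (6) and (12), $\|\tau_y\rho-\rho\|_{-s}\le C|y|$, whence $\|\rho\|_{1-s}\le C$. Interpolation between (11) and the $H^s$ norm gives $\|v\|_{s-1}\le C\eta^{\min(1,s)}\|v\|_s$, as required.

*The Lipschitz domain.* The uniform cone property of $\mathcal D$ provides finitely many smooth cutoffs $\chi_k$, summing to one near $\overline\Omega$, and balls $V_k\subset B(0,1)$ such that
$$(\operatorname{supp}\chi_k\cap\overline\Omega)+uV_k\subset\overline\Omega\qquad(0<u\le1).$$
We choose these before rescaling. Since $t\le1$, the inclusion persists with the same $V_k$, and the $\chi_k$ stay bounded in $C_b^\infty$.

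Put $\rho_k=\chi_k\rho$ and $g_k=\chi_kg+[G,\chi_k]\rho$. Then $\|g_k\|_{s+1}\le C$, and $\langle\rho_k,\xi\rangle_G=\xi(g_k)$ for $\xi\in\mathcal V$. For $y\in uV_k$ we have $\tau_y\rho_k\in\mathcal V$, so
$$\|\tau_y\rho_k-\rho_k\|_G^2=\|\tau_y\rho_k\|_G^2-\|\rho_k\|_G^2-2(\tau_y\rho_k-\rho_k)(g_k)\le Cu.\tag{13}$$
The last step uses (12) and $\|\tau_y\rho_k-\rho_k\|_*\le|y|\,\|\rho_k\|_{-s}$.

Let $w$ be a smooth probability density supported in $V_k$, and put $w_u=u^{-d}w(\cdot/u)$. Since $1-\operatorname{Re}\hat w(\omega)\ge c>0$ for $|\omega|\ge1$, averaging (13) against $w_u$ gives
$$\|\rho_k-\rho_k*w_u\|_{-s}^2\le Cu,\qquad\int_{|\omega|\ge1/u}|\hat\rho_k|^2(1+|\omega|^2)^{-s}\,d\omega\le Cu.$$
Now use $|\hat w(\omega)|\le C(1+|\omega|)^{-s}$ and sum over dyadic shells. Because $2s>1$,
$$\|\rho_k*w_\eta\|_0^2\le C\sum_{i\ge0}2^{i(2s-1)}(1+2^i\eta)^{-2s}\le C\eta^{1-2s}.$$
The function $\rho_k*w_\eta$ is supported in $\overline\Omega$. With (11) we obtain
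$$|\rho_k(v)|\le C\eta^{1/2}\|v\|_s+C\eta^{1/2-s}\|v\|_{L^2(\Omega)}\le C\eta^{1/2}\|v\|_s.$$
Summing over $k$ completes the proof. □

### Proof of Theorem 2.1

Work at scale $t=\theta(x^*)$, so that $\ell$ is supported in $\overline B(x^*,1)$. Let $\Omega$ be the rescaled domain. For the interior assertion take $\Omega=\mathbb R^d$ instead. With $\kappa$ as in Lemma A.3, put
$$\varepsilon=\eta^\kappa\|e\|_K.$$
Let $J_0$ be the set of $j$ for which $\operatorname{supp}\phi_j$ meets $\overline B(x^*,2)$. For these $j$ we have $|\theta_j-1|\le\beta(2+\theta_j/2)$, so $1/3\le\theta_j\le2$. The cores are disjoint, hence $\#J_0\le C$.

**Step 1: a local error functional.** Form $Y$ by adding to $X$ a locally finite $\eta$-net of $\overline\Omega\setminus B(x^*,2)$. Every point of $\Omega$ is within $2\eta$ of $Y$. Let $\mathcal M^+\supset\mathcal M$ be the closed span in $H^{-s}$ of the point masses on $Y$. Let $e^+$ be the element of $\ell+\mathcal M^+$ of least $G$-norm. Then $\|e^+\|_G\le\|e\|_G\le C\|e\|_K$, and Lemma A.3 gives
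$$\|e^+\|_*\le C\varepsilon.$$

Take $\chi\in C_c^\infty(B(x^*,2))$ equal to one near $\overline B(x^*,1)$. It vanishes at the added points, so $\chi e^+\in\ell+\mathcal M$. Also $(1-\chi)^2e^+$ belongs to $\mathcal M^+$ and is thus $G$-orthogonal to $e^+$. By (9) and (6), $\|(1-\chi)e^+\|_{-s}\le C\varepsilon$. Define
$$m=\chi e^+-\sum_{j\in J_0}R_j(\phi_j\chi e^+)\in\ell+\mathcal M.$$
By (10), $\phi_jm=(I-R_j)(\phi_j\chi e^+)$ for $j\in J_0$, and $\phi_jm=0$ otherwise. In particular,
$$m=\sum_{j\in J_0}\phi_jm=\sum_{j\in J_0}\phi_j^2m.$$
Lemma A.2 now yields
$$\|m-e^+\|_{-s}+\|m\|_*+\|Pm\|_K+\sum_{j\in J_0}\|P\phi_jm\|_K\le C\varepsilon.\tag{14}$$

For $\xi\in\mathcal M$ we have $|\langle m,\xi\rangle_G|=|\langle m-e^+,\xi\rangle_G|\le C\varepsilon\|\xi\|_{-s}$. Since $\phi_j\xi\in\mathcal M$, (8) gives the same bound for $\langle\phi_jm,\xi\rangle_G$. Combining this with (6), (7) and (14),
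$$|\langle\phi_jm,\xi\rangle_K|\le C\varepsilon\|\xi\|_K\qquad(j\in J_0,\ \xi\in\mathcal M).\tag{15}$$

**Step 2: both kriging errors are close to $m$.** Sum (15) over $J_0$ with $\xi=m-e$. As $e$ is $K$-orthogonal to $\mathcal M$, this gives
$$\|m-e\|_K\le C\varepsilon.\tag{16}$$
Put $\zeta=m-\tilde e\in\mathcal M$. As $\tilde e$ is $T$-orthogonal to $\mathcal M$, (15) with $\xi=\phi_j\zeta$ gives
$$\|\zeta\|_T^2=\sum_{j\in J_0}\langle\phi_jm,\phi_j\zeta\rangle_K\le C\varepsilon\|\zeta\|_T,\qquad\text{so}\qquad\|\zeta\|_T\le C\varepsilon.\tag{17}$$
By (7), (9) and (14),
$$\|m\|_T^2=\sum_{j\in J_0}\|\phi_jm\|_G^2+O(\varepsilon^2)=\|m\|_G^2+O(\varepsilon^2)=\|m\|_K^2+O(\varepsilon^2).$$
Orthogonality also gives $\|\tilde e\|_T^2=\|m\|_T^2-\|\zeta\|_T^2$ and $\|e\|_K^2=\|m\|_K^2-\|m-e\|_K^2$. Hence $\|\tilde e\|_T^2=\|e\|_K^2+O(\varepsilon^2)$. This proves (2) with the bound $C\eta^{2\kappa}$.

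**Step 3: decay of the tapered weights.** Call $i$ and $j$ adjacent if the supports of $\phi_i$ and $\phi_j$ meet. In that case $|z_i-z_j|\le(\theta_i+\theta_j)/2$, and
$$\theta_i/\theta_j\le(2+\beta)/(2-\beta)\le e^{2\beta}.$$
Since the cores are disjoint, each index is adjacent to boundedly many others.

Let $J_r$ be the set of indices within $r$ steps of $J_0$. For $j\in J_r$ we have $e^{-2\beta r}/3\le\theta_j\le2e^{2\beta r}$ and $|z_j-x^*|\le C(r+1)e^{2\beta r}$. Comparing volumes gives
$$\#J_r\le C(r+1)^de^{4d\beta r}.\tag{18}$$

Put $E_r=\sum_{j\notin J_r}\|\phi_j\tilde e\|_K^2$. For $j\notin J_0$ we have $\phi_j\tilde e=-\phi_j\zeta$, so $E_0\le C\varepsilon^2$ by (17). Let $\psi_r=\sum_{i\in J_{r+1}}\phi_i$. Then $\psi_r\ell=\ell$, and therefore
$$m_r=\psi_r\tilde e-\sum_{j\in J_{r+2}\setminus J_r}R_j(\psi_r\phi_j\tilde e)$$
belongs to $\ell+\mathcal M$. By (10) and $\sum_i\phi_i=1$,
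$$\phi_jm_r=\begin{cases}\phi_j\tilde e,&j\in J_r,\\(I-R_j)(\psi_r\phi_j\tilde e),&j\in J_{r+2}\setminus J_r,\\0,&j\notin J_{r+2}.\end{cases}$$

In the middle case, pass to the scale at which $\theta_j=1$. Only the terms of $\psi_r$ adjacent to $j$ contribute, and their sum is bounded in $C_b^\infty$ at that scale. Lemma A.2 and (6) give
$$\|\phi_jm_r\|_K\le C\|\psi_r\phi_j\tilde e\|_{-s}\le C\|\phi_j\tilde e\|_{-s}\le C\|\phi_j\tilde e\|_K.$$
The inequality between the two outer terms does not depend on the scale.

Minimality, $\|\tilde e\|_T\le\|m_r\|_T$, now implies $E_r\le C_1(E_r-E_{r+2})$, with $C_1\ge2$ independent of $\beta$. Thus
$$E_r\le Ce^{-br}\varepsilon^2\tag{19}$$
for some $b>0$ independent of $\beta$.

**Step 4: return to the true model.** Set $\beta_0=\min\{1/4,\,b/(8d)\}$. Since $\zeta=\sum_j\phi_j\zeta$, the Cauchy–Schwarz inequality and (17)–(19) give
$$\|\zeta\|_K\le\sum_j\|\phi_j\zeta\|_K\le C\varepsilon+\sum_{r\ge0}(\#J_{r+1}\cdot E_r)^{1/2}\le C\varepsilon.$$
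With (16) this yields $\|\tilde e-e\|_K^2\le C\eta^{2\kappa}\|e\|_K^2$, and (4) gives (1). The exponent $2\kappa$ equals 1 in general and $\min(2,2\nu+d)$ in the interior case. □

## Appendix B: Construction, Sparsity and the Lower Bound

*Proof.* (Proposition 3.1) The cone property gives $L\ge1$ and $r_0>0$ such that, for $x\in\overline{\mathcal D}$ and $r\le r_0$, some ball $B(w,2r)\subset\mathcal D$ has $|w-x|\le Lr$. Put
$$\Lambda=2L+3,\qquad c=\min\{r_0,1/(8\Lambda+16)\},\qquad r(x)=c\,\theta(x).$$
Choose a maximal family of disjoint balls $B(w_i,r_i)\subset\mathcal D$ with $r_i=r(w_i)$. It is finite because $\theta$ has a positive minimum.

Given $x\in\overline{\mathcal D}$, take $w$ as above with $r=r(x)$. The function $r$ has Lipschitz constant at most $c/4$. Hence $B(w,r(w))$ lies in $\mathcal D$ and meets some $B(w_i,r_i)$, and $r(x),r(w)\le2r_i$. It follows that $|x-w_i|\le\Lambda r_i$.

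Fix three smooth, compactly supported functions:

- $g$, with values in $[0,1]$, supported in $B(0,\Lambda+1)$ and equal to one on $\overline B(0,\Lambda)$;
- $f$, with values in $[0,1]$, supported in $B(0,1)$ and equal to one on $B(0,1/2)$;
- $\vartheta$, equal to $2\pi l/3$ on $B(v_l,1/10)$ for $l=0,1,2$, where $v_l=((l-1)/3,0,\dots,0)$.

Let $g_i,f_i,\vartheta_i$ be their compositions with $x\mapsto(x-w_i)/r_i$. Then $S=\sum g_i\ge1$ on $\overline{\mathcal D}$. If the supports of $g_i$ and $g_{i'}$ meet, then $|r_i-r_{i'}|\le(r_i+r_{i'})/32$. Consequently at most $N=N(\mathcal D)$ supports overlap at any point.

On $\{S>0\}$ define
$$p_i=f_i+\Big(1-\sum_{i'}f_{i'}\Big)\frac{g_i}{S}.$$
These functions are nonnegative and sum to one, and $p_i=1$ on $B(w_i,r_i/2)$. Since $1/N\le\sum p_i^2\le1$, the function $\lambda$ in (3) is smooth, bounded and at least one. Trigonometric identities give
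$$\sum_l\phi_{il}=p_i,\qquad\sum_l\phi_{il}^2=\frac{p_i^2(1+2\lambda^2)}{3}=\frac{p_i^2}{\sum_{i'}p_{i'}^2}.$$
Multiply each $\phi_{il}$ by a fixed smooth function of $S$ that equals 0 for $S\le1/4$ and 1 for $S\ge1/2$, and extend by zero. Property 2 holds, and derivatives of order $|a|$ are $O(r_i^{-|a|})$.

Put $z_{il}=w_i+r_iv_l$. The support of $\phi_{il}$ lies within $(\Lambda+2)r_i<\theta(z_{il})/2$ of $z_{il}$, which gives property 1. On $B(z_{il},r_i/10)$ we have $p_i=\lambda=1$ and $\vartheta_i=2\pi l/3$. There $\phi_{il}=1$ and all the other functions vanish. So property 3 holds with $c_0=c/20$. □

*Proof.* (Corollary 3.2) Part (a) follows from Theorem 2.1 and the separation of the sites.

In part (b), $\theta$ is positive and has Lipschitz constant at most $\beta_0$. When $h\le\bar\eta$, we have $\theta(x)\ge\operatorname{dist}(x,X)/\bar\eta$, so Theorem 2.1 applies. The density bound implies that $h\to0$ in probability.

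For the count, assume $n\ge3$. Let $\theta'\ge\theta$ be the range function built from $x_3,\dots,x_n$. If $\theta'(x)>u$, then some $y\in\overline{\mathcal D}$ is at distance more than $\bar\eta(u+\beta_0|x-y|)$ from these sites. Let $i\ge0$ be least with $|x-y|\le2^iu$, and put $r_i=\bar\eta\beta_02^{i-2}u$. Then $B(y,2r_i)$ contains none of these sites.

The set $\overline{\mathcal D}\cap\overline B(x,2^iu)$ has a deterministic $r_i$-net of at most $C\bar\eta^{-d}$ points. The ball of radius $r_i$ about one of them must be empty. Each such ball has probability mass at least $cr_i^d$, because $r_i\le\operatorname{diam}\mathcal D$. Therefore
$$\mathbb P\{\theta'(x)>u\}\le C\bar\eta^{-d}\sum_{i\ge0}\exp(-cn\bar\eta^d2^{id}u^d).$$
Integrating the minimum of this bound and one gives $n\,\mathbb E\,\theta'(x)^d\le C\bar\eta^{-d}\log(1/\bar\eta)$, uniformly in $x$.

The $(1,2)$ entry can be nonzero only if $|x_1-x_2|<2\theta'(x_1)$. By independence, this event has probability at most $C\,\mathbb E\,\theta'(x_1)^d$. Summing over the row proves the claim. □

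*Proof.* (Theorem 3.3) Pass to a subsequence with $\theta_n\le Mh_n$, and take the origin to be a point of $\mathcal D$. By separation, at most $N$ sites lie in $B(0,(M+1)h_n)$, with $N$ independent of $n$. For $|x|<h_n$ the working predictor is
$$\tilde Z(x)=\sum_i\tilde K_n(x_i,x)\,(\tilde{\mathbf C}^{-1}\mathbf Z)_i.$$
All these predictors therefore lie in one space $W_n$ of random variables, of dimension at most $N$.

Let $q=\lceil2\nu\rceil$, and write the $N+\dim\Pi_q+1$ sites nearest the origin as $h_ny_{ni}$. The points $y_{ni}$ are bounded and uniformly separated. By counting dimensions, there is a unit vector $(a_{ni})$ such that $\sum_ia_{ni}\delta_{y_{ni}}$ annihilates $\Pi_q$ and
$$U_n=\sum_ia_{ni}Z(h_ny_{ni})$$
is uncorrelated with $W_n$. Along a further subsequence, $y_{ni}\to y_i$ and $a_{ni}\to a_i$, where the $y_i$ are distinct and $a\ne0$.

The Matérn covariance has the expansion $p(x)+b\,\Gamma(x)+o(|x|^{2\nu})$ at the origin (Stein, 1999, Section 2.7). Here $p\in\Pi_q$ and $b\ne0$. The function $\Gamma(x)$ is $|x|^{2\nu}\log|x|$ for integer $\nu$ and $|x|^{2\nu}$ otherwise. Since polynomials are annihilated,
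$$\operatorname{Var}U_n=O(h_n^{2\nu}),\qquad h_n^{-2\nu}\operatorname{Cov}(Z(h_ny),U_n)\to F(y)=b\sum_ia_i\Gamma(y-y_i).$$

We claim that $F$ does not vanish identically on $B(0,1)$. For $d\ge2$, $F$ is real analytic on the connected set $\mathbb R^d\setminus\{y_i\}$, and it is not smooth at any $y_i$ with $a_i\ne0$. This proves the claim in that case.

For $d=1$, continue $F$ into the upper half-plane from a subinterval of $(-1,1)$ containing no $y_i$. The $i$th term becomes a nonzero multiple of $a_i(y-y_i)^{2\nu}$, or, for integer $\nu$, of $a_i(y-y_i)^{2\nu}\{\log(y-y_i)+\text{const}\}$. As $2\nu$ is not an odd integer, a derivative of the continuation is unbounded near any $y_i$ with $a_i\ne0$. The claim follows.

Choose $y\in B(0,1)\setminus\{y_i\}$ with $F(y)\ne0$, and put $x_n^*=h_ny$. This is not a site for large $n$. Let $\hat Z$ be the optimal predictor. Because $U_n$ is a combination of the observations and is uncorrelated with $W_n$,
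$$\operatorname{Cov}\big(\hat Z(x_n^*)-\tilde Z(x_n^*),U_n\big)=\operatorname{Cov}(Z(x_n^*),U_n).$$
The Cauchy–Schwarz inequality then gives, for large $n$,
$$\mathrm{MSE}(x_n^*,\tilde K_n)-\mathrm{MSE}(x_n^*,K)=\operatorname{Var}\big(\hat Z(x_n^*)-\tilde Z(x_n^*)\big)\ge c\,h_n^{2\nu}.$$

Finally, as in the construction of $R_j$, there are boundedly many sites within $Ch_n$ of the origin that reproduce $\Pi_q$ at $x_n^*$ with bounded weights. By the same expansion, that predictor has error $O(h_n^{2\nu})$. Hence $\mathrm{MSE}(x_n^*,K)\le Ch_n^{2\nu}$, and the ratio stays bounded away from one. □
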